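# Second-Order QoS Capacity of Generic Multi-Infrastructure Downlinks with Long Packets and No Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Several infrastructure providers serve clients over erasure links, and each client must receive a given payload within a frame of $T$ slots with a given probability. We ask which such guarantees any code can meet on the downlink without feedback. A linear code that shares each $L$-bit packet among the clients attains a region described by a small second-order cone program, up to $O(1/(L\sqrt T)+\ln T/T)$.

Our main result is the matching converse. Take any numbers of providers and clients, almost any link qualities, and any reliabilities in $[1/2,1)$. Then no deterministic code that meets the guarantees for every payload exceeds the cone region by more than $o(1/\sqrt T)$.

For sufficiently high reliabilities and demands bounded away from zero, the converse extends to randomized codes and to every single-provider network. Some condition on the links is necessary: with two providers and two identical clients, the cone region can be beaten by order $1/\sqrt T$.

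## 1 Introduction

In a shared network, an orchestrator combines the links of several Infrastructure Providers (InPs) to honor service-level agreements. Nguyen and Modiano [1] proposed describing such an agreement by a frame size $T$, a throughput, and the probability with which that throughput is delivered in each frame. Their orchestrator fixes a randomized schedule at the start of the frame. Their Modified Drift-plus-Penalty (MDP) policy comes within $O(1/\sqrt T)$ of the best schedule of this kind.

However, the capacity spent on reliability is itself of order $1/\sqrt T$. An approximation of that order therefore does not tell us what a probabilistic guarantee has to cost. It also leaves open whether assigning slots to clients is the right way to provide one.

For example, let one InP serve ten clients over links of quality 0.9, with 300 slots per frame and reliability 0.99. An equal split gives each client 27 packets on average. The MDP constraint sets aside more than 26 of them as a safety margin, and round robin needs about 3.8. If every packet carries a tenth of a packet of coded data for each client, the margin falls to about 1.2. Could a more elaborate code reduce it further?

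Answering this requires a converse over all codes. On the downlink, the network of [1] is a multiple-input erasure broadcast channel, which in general is not degraded. Dana and Hassibi [2] showed that time sharing attains its first-order capacity region. Sharing packets among messages is the idea of priority encoding [3], whose optimality theorem concerns recovery from *every* packet set of a given size. Timely-throughput theory [4, 5] treats scheduling with acknowledgments and long-run delivery ratios.

The exact $1/\sqrt T$ term is classical for one receiver [6]. For broadcast channels, Liu, van Handel and Verdú [7] obtained converses of the right order in the degraded case, without the exact coefficient. For the scalar Gaussian broadcast channel, Tuninetti et al. [8] gave inner and outer bounds, and Tan [9] recently obtained matching bounds for two receivers. We know of no published matching second-order converse for the channel of [2].

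Our contributions are as follows:

- We give a convex region, with one variable per link, and a linear code that attains it for long packets in every network (Theorem 1).
- For generic link qualities and reliabilities at least $1/2$, we prove that no deterministic code with a worst-case payload guarantee exceeds this region by more than $o(1/\sqrt T)$ (Theorem 2). The bound is uniform over the boundary, including its corners, and over all packet lengths.
- For high reliabilities and demands bounded away from zero, we extend the converse to randomized codes, and to a single InP with arbitrary ties between clients (Theorem 3).
- We exhibit two-InP networks with ties in which coding across clients beats the region (Theorem 4).

Section 2 presents the model and Section 3 formulates the problem. Section 4 gives the algorithm and Section 5 its guarantees. Section 6 contains examples and Section 7 concludes. Full proofs are in the Appendix.

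## 2 Preliminaries

### 2.1 Notations

We write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$, coordinatewise for vectors, and $y(S)=\sum_{i\in S}y_i$. The standard normal distribution function and density are $\Phi$ and $\varphi$. For sets of rate vectors,
$$\mathcal A\subseteq_\delta\mathcal B\quad\text{means that}\quad(\gamma-\delta\mathbf 1)^+\in\mathcal B\ \text{ for all }\gamma\in\mathcal A .$$

### 2.2 System Model

**Network.** There are $K$ InPs and $N$ clients. The pair $(k,i)$ has quality $r_{ki}\in[0,1)$ and is a *link* if $r_{ki}>0$. Every client has a link. We put $\sigma_{ki}^2=r_{ki}(1-r_{ki})$. The network is fixed as $T$ grows.

**Frames and channel.** In each of $T$ slots, every InP sends one packet of $L$ bits. Client $i$ receives each packet of InP $k$ with probability $r_{ki}$, independently across InPs and slots, and knows which packets it received. Dependence between different clients' losses is irrelevant here. There is no feedback. We measure information in packets, so $\log$ denotes the logarithm to base $Q=2^L$.

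**Codes.** Client $i$ has a payload $W_i\in\{1,\dots,M_i\}$. A *code* consists of a map from $W=(W_i)_i$ to the $KT$ packets, and a decoder for each client. In a *randomized code*, these may depend on a shared seed that is independent of the payloads and the channel.

This is the downlink version of the model in [1], restricted to one frame and one payload per client. We place no cap on the number of InPs a client listens to.

## 3 QoS Capacity Formulation

### 3.1 Model for QoS

Client $i$ asks for rate $\gamma_i\ge0$ with reliability $q_i\in[1/2,1)$. Let $\epsilon_i=1-q_i$ and $z_i=\Phi^{-1}(q_i)\geq 0$.

**Definition 1 (QoS regions).** The set $\mathcal R_{T,L}(q)$ contains $\gamma$ if some code has $\log M_i\ge T\gamma_i$ for all $i$ and, for every payload vector, each client $i$ decodes correctly with probability at least $q_i$. The larger set $\mathcal R^{\rm rand}_{T,L}(q)$ allows randomized codes, and requires these probabilities only on average over the seed and uniform payloads.

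Suppose a randomized schedule delivers at least $T\gamma_i$ packets to each client $i$ with probability at least $q_i$. If $Q\ge KT$, a Reed–Solomon code for each client gives $\gamma\in\mathcal R^{\rm rand}_{T,L}(q)$. Thus the schedules of [1] are included.

### 3.2 The First-Order Region

An *allocation* is a matrix $x\ge0$, supported on the links, with $\sum_i x_{ki}\le1$ for each $k$. Write $x_i=(x_{ki})_k$ and $r_i=(r_{ki})_k$. We call $x$ an *allocation for* $\gamma$ if $r_i\cdot x_i=\gamma_i$ for all $i$. The rates that have an allocation form a polytope $\mathcal C$, the capacity region of [2]. Our goal is to determine how the QoS regions differ from $\mathcal C$ at order $1/\sqrt T$.

## 4 Efficient Algorithm for QoS Provisioning

### 4.1 The Cost of Assigning Whole Slots

Consider a schedule that makes independent choices across slots and InPs, as in [1], and gives client $i$ an expected fraction $x_{ki}$ of the slots of InP $k$. A slot assigned with probability $p$ contributes variance $r_{ki}p(1-r_{ki}p)\ge p\sigma_{ki}^2$. The client's service therefore has variance at least $T\sum_k\sigma_{ki}^2x_{ki}$.

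If the client instead owns a fraction $x_{ki}$ of every packet, its mean service is the same, but the variance is $T\|x_i\|_i^2$, where
$$\|x_i\|_i^2=\sum_k\sigma_{ki}^2x_{ki}^2 .$$
The squared shares make the margin smaller, and they make the QoS constraint convex.

### 4.2 The Shared-Packet Algorithm

**Definition 2 (Cone region).** The set $\widetilde{\mathcal R}_T(q)$ contains $\gamma\ge0$ if some allocation satisfies
$$\gamma_i\le r_i\cdot x_i-\frac{z_i}{\sqrt T}\|x_i\|_i\qquad\text{for all }i. \tag{1}$$

These are second-order cone constraints, and their size does not grow with $T$. The following algorithm applies priority encoding [3] across the InPs.

**Algorithm 1 (Shared packets).**

1. Find an allocation satisfying (1), or maximize a concave utility of $\gamma$ subject to (1).
2. Give client $i$ about $Lx_{ki}$ bits of every packet of InP $k$, rounding as in Appendix A. Call these bits *stream $i$*.
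3. Fill stream $i$ with random binary linear combinations of the bits of $W_i$.
4. Client $i$ solves the linear system that it receives.

**Theorem 1.** *For every network and every $q\in[1/2,1)^N$ there is a constant $C$ such that, for all $T\ge2$ and $L\ge1$,*
$$\widetilde{\mathcal R}_T(q)\subseteq_\delta\mathcal R_{T,L}(q),\qquad \delta=C\Big(\frac1{L\sqrt T}+\frac{\ln T}{T}\Big).$$
*The codes are those of Algorithm 1, with suitable fixed coefficients.*

The proof is in Appendix A.

## 5 Guarantees for the Shared-Packet Algorithm

### 5.1 QoS Region Characterization

**Definition 3 (Generic network).** The network is *generic* if
$$\prod_{t=1}^l r_{k_ti_{t-1}}\ne\prod_{t=1}^l r_{k_ti_t}$$
whenever $i_0,k_1,i_1,\dots,k_l,i_l$, with $l\ge1$, traces a simple path or a simple cycle of links.

On any topology this excludes a set of link qualities of measure zero. For $K=1$ it says that the clients' qualities are distinct.

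**Theorem 2.** *Let the network be generic and let $q\in[1/2,1)^N$. There is a sequence $\delta_T=o(T^{-1/2})$ such that, for all $L\geq 1$,*
$$\mathcal R_{T,L}(q)\subseteq_{\delta_T}\widetilde{\mathcal R}_T(q).$$

If $L\to\infty$ with $T$, however slowly, Theorems 1 and 2 determine the QoS region of a generic network up to $o(T^{-1/2})$. For fixed $L$ they determine its $1/\sqrt T$ coefficient up to $O(1/L)$.

*Proof Sketch.* Fix a facet of $\mathcal C$ and order the clients by their weights in its normal. Reveal packets at random, and track the entropy of a new packet given those already revealed and the payloads of the first few clients. If a code is within $O(1/\sqrt T)$ of the facet, this entropy is almost constant until the next client is about to decode.

It follows that the information a client gains from a packet hardly depends on which other packets arrived. Up to $o(\sqrt T)$, the client's information is then bounded by an affine function of the reception indicators. A linear form with prescribed coefficient sums has the least variance when its coefficients are equal within each InP. That variance is $T\|x_i\|_i^2$. The full proof is in Appendices B–D. ∎

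**Corollary 1.** *Under the assumptions of Theorem 2, let $f$ be a concave Lipschitz utility. Algorithm 1 attains $\sup_{\mathcal R_{T,L}(q)}f$ up to $o(T^{-1/2})+O(1/(L\sqrt T))$.*

This follows by applying the Lipschitz bound to the two inclusions.

### 5.2 Randomized Codes and Tied Clients

Randomized codes require a restriction on $q$. Suppose $N\ge2$ identical clients share one InP and $q_i<1-1/N$. Dropping a random client from each frame then achieves rates outside $\mathcal C$. At high reliabilities, randomization gives no gain even at second order.

**Theorem 3.** *Let the network be generic, or let $K=1$. For every $\gamma_0>0$ there is $q_0\in[1/2,1)$ with the following property. For each $q\in[q_0,1)^N$ there is $\delta_T=o(T^{-1/2})$ such that, for all $L\geq 1$,*
$$\{\gamma\in\mathcal R^{\rm rand}_{T,L}(q):\gamma\ge\gamma_0\mathbf 1\}\subseteq_{\delta_T}\widetilde{\mathcal R}_T(q).$$

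Tied clients need an additional argument, because the order in which they decode can depend on the losses. Appendix D.2 proves a priority-encoding inequality that holds along a typical arrival order. With several InPs, ties can change the answer.

**Theorem 4.** *Let $K=N=2$, and suppose both clients see quality $r^{(k)}\in(0,1)$ at InP $k$. Assume $r^{(1)}\ne r^{(2)}$, and let $q_1\ne q_2$ lie in $(1/2,1)$. There is $c>0$ such that, for any sequence $L_T\to\infty$ and all large $T$, some $\gamma^T\in\mathcal R_{T,L_T}(q)$ satisfies*
$$\gamma^T-cT^{-1/2}\mathbf 1\notin\widetilde{\mathcal R}_T(q).$$
*Both coordinates of $\gamma^T$ tend to $(r^{(1)}+r^{(2)})/2$.*

The proof is in Appendix E. In particular, neither Theorem 2 nor Theorem 3 holds for all networks.

## 6 Application of the Results

### 6.1 The Margin for Many Clients

**Corollary 2.** *Let one InP serve $N$ clients with common quality $r$ and common reliability $q>1-1/(4N)$. Let $z=\Phi^{-1}(q)$ and $L_T\to\infty$. With equal payloads, the largest total payload over all randomized codes is*
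$$Tr-z\sqrt{Tr(1-r)}+o(\sqrt T).$$
*For the schedules of Section 4.1 it is at most $Tr-z\sqrt{NTr(1-r)}+o(\sqrt T)$.*

Scheduling therefore needs at least $\sqrt N$ times the optimal margin. The proof is in Appendix B.

### 6.2 Application Examples

The table gives margins per client, in packets, for $T=300$ and $q=0.99$. The MDP column uses the lower bound $\frac12\sqrt{2KT\ln(1/(1-q))}$ on the protection term of [1]. The other columns use the normal approximation.

| Setting | MDP | Whole slots | Shared packets |
|---|---|---|---|
| One InP of quality 0.9, ten clients | ≥ 26.2 | 3.8 | 1.2 |
| Video client of [1]: 60 packets, $K=10$, using the five InPs of quality 0.9 | ≥ 83 | 6.0 | 1.2 |

Corollary 2 applies to the first setting. The second has ties across several InPs, so only Theorem 1 applies to it. Sharing packets there also requires the client to listen to five InPs, whereas the example in [1] allows one on average.

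## 7 Conclusion

For generic downlinks with long packets and no feedback, one cone program gives the second-order cost of probabilistic QoS, and a linear code attains it. At high reliabilities and non-vanishing demands, the same holds against randomized codes and for every single-InP network. We have not determined the region for multi-InP networks with ties, or the exact coefficient for a fixed short packet length.

# APPENDIX

## A Proof of Theorem 1

Let $x$ satisfy (1), and let $f_{ki}$ be the fractional part of $Lx_{ki}$. Give client $i$ exactly $\lfloor Lx_{ki}\rfloor$ bits in each packet of InP $k$. Then deal out $\lfloor Tf_{ki}\rfloor$ extra bits to each client in turn, moving cyclically through the slots. A client gets at most one extra bit per packet. A packet gets at most $\lceil\sum_if_{ki}\rceil$ extra bits, so it holds at most $L$ bits in total.

Let $LY$ be the number of bits of stream $i$ that client $i$ receives. Then $Y$ is a sum of independent terms in $[0,1]$. Its mean and standard deviation $\varsigma$ satisfy
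$$\mathbb EY\ge Tr_i\cdot x_i-K,\qquad\varsigma\le\sqrt T\big(\|x_i\|_i+\sqrt K/L\big).$$
For a constant $C_1=C_1(q_i)$,
$$P(Y\ge\mathbb EY-z_i\varsigma-C_1)\ge q_i+\min\{1/\varsigma,\ \epsilon_i/2\}.$$
For large $\varsigma$ this follows from the Berry–Esseen theorem, whose error here is at most $1/\varsigma$. For bounded $\varsigma$ it follows from Chebyshev's inequality. Since $\varsigma\le\sqrt{KT}$, the right side is at least $q_i+1/T$ for large $T$.

Use a payload of $\lfloor L(\mathbb EY-z_i\varsigma-C_1)-\log_2T\rfloor^+$ bits. A random binary matrix with at least $\log_2T$ more rows than columns has full column rank with probability at least $1-1/T$. Hence some fixed generator matrix succeeds with probability at least $q_i$, and its success does not depend on the payload. Small $T$ are covered by enlarging $C$. ∎

## B From Facets to Regions

For $\lambda\ge0$ put $u_k=\max_i\lambda_ir_{ki}$ and $h(\lambda)=\sum_ku_k$. The polytope $\mathcal C$ is full-dimensional and down-closed in the orthant. Its facets other than $\gamma_i\ge0$ therefore have the form $\lambda\cdot\gamma\le h(\lambda)$ with $\lambda\ge0$. Below, "facet" means one of these. Call a link *tight* if $\lambda_ir_{ki}=u_k>0$.

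**Lemma 1.** *Let $\lambda$ define a facet. If the network is generic, the positive entries of $\lambda$ are distinct and the tight links form a tree. If the network is generic or $K=1$, and $\gamma$ lies on the facet, then all allocations for $\gamma$ agree on the clients in $\operatorname{supp}\lambda$. There they are supported on the tight links, and are the only such solution of*
$$\sum_ix_{ki}=1\quad(u_k>0),\qquad r_i\cdot x_i=\gamma_i\quad(\lambda_i>0).\tag{2}$$

*Proof.* Suppose $\operatorname{supp}\lambda$ meets two components of the tight graph. Multiply the weights in one component by $1+t$. For small $|t|$, the value of $h$ is affine in $t$. The facet inequality is then an average of two valid inequalities with non-parallel normals, which is impossible. So the tight graph connects $\operatorname{supp}\lambda$.

Along tight links, the ratio of the two products in Definition 3 is $\lambda_{i_l}/\lambda_{i_0}$. Genericity thus rules out cycles and equal weights. For $K=1$ the tight graph is a star.

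Equality in $\sum_{k,i}\lambda_ir_{ki}x_{ki}\le h(\lambda)$ gives the support condition and (2). On a tree, (2) determines $x$ by repeatedly removing a leaf. ∎

**Proposition 1.** *Let $\gamma^T\to\gamma$ along a sequence $T\to\infty$, with arbitrary packet lengths $L_T$. Assume one of the following.*

- ***Case I.** The network is generic and $\gamma^T\in\mathcal R_{T,L_T}(q)$.*
- ***Case II.** The network is generic or $K=1$, $\gamma^T\in\mathcal R^{\rm rand}_{T,L_T}(q)$, and $\sum_i\epsilon_i<1/2$.*

*(a) Then $\gamma\in\mathcal C$.*

*(b) Let $\gamma$ lie on the facet $\lambda$, and let $x$ be an allocation for $\gamma$. For $i\in\operatorname{supp}\lambda$ put $\rho_i=\lambda_i\|x_i\|_i$ and $\omega_i=\rho_i/\varphi(z_i)$. In Case II assume also*
$$4\sum_i\omega_i\epsilon_i<\min_i\omega_i.\tag{3}$$
*Then*
$$\liminf\sqrt T\,\big(h(\lambda)-\lambda\cdot\gamma^T\big)\ge\sum_i\rho_iz_i .$$

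Appendices C and D prove the proposition.

**Proof of Theorems 2 and 3.** There are finitely many facets. For $\gamma\ge\gamma_0\mathbf 1$, the numbers $\rho_i$ are therefore bounded above and away from zero. As $q_i\to1$, we have $\omega_i\to\infty$, while $\omega_i\epsilon_i\le\rho_i/z_i\to0$. For Theorem 3, choose $q_0$ so that (3) and $\sum_i\epsilon_i<1/2$ always hold.

Suppose either theorem fails. Then there are $\delta>0$ and a sequence of achievable rates with $(\gamma^T-\delta T^{-1/2}\mathbf 1)^+\notin\widetilde{\mathcal R}_T(q)$. The rates are bounded, because reliability $1/2$ forces $M_i\le2Q^{KT}$. Pass to a subsequence with $\gamma^T\to\gamma$. By part (a), $\gamma$ has an allocation $x$.

Call a client *critical* if it has positive weight in a facet through $\gamma$. Put $e_i=z_i\|x_i\|_i$ for critical clients and $e_i=z_i\sqrt K$ for the others. Let
$$y^T=\big(\gamma^T+T^{-1/2}(e-\tfrac\delta2\mathbf 1)\big)^+ .$$
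Every facet through $\gamma$ gives positive weight to some client with $\gamma_i>0$. By part (b), $y^T$ satisfies these facet inequalities for large $T$. The other facets have slack, so $y^T\in\mathcal C$.

Let $x^T$ be an allocation for $y^T$. Its limit points are allocations for $\gamma$, so Lemma 1 gives $x_i^T\to x_i$ for critical clients. Hence $z_i\|x_i^T\|_i\le e_i+\delta/2$ for all $i$ and large $T$. The right side of (1) at $x^T$ is then at least $\gamma_i^T-\delta T^{-1/2}$. It is also nonnegative for large $T$, because $\|x_i^T\|_i\le C\,r_i\cdot x_i^T$. This is a contradiction. ∎

**Proof of Corollary 2.** At $\gamma=(r/N)\mathbf 1$, condition (3) reads $4N(1-q)<1$. The first claim follows from Theorem 1 and Proposition 1.

Under a schedule, some client has share $x\le1/N$. Its guarantee can be within $O(\sqrt T)$ of $Tr/N$ only if $x\to1/N$. Its service is a sum of independent Bernoulli variables with mean $Trx$ and variance at least $Tr(1-r)x$. The central limit theorem gives the second claim. ∎

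## C Structure of Codes Near a Facet

Fix a facet $\lambda$ and write $h=h(\lambda)$. No constant below depends on $L$. Random error terms are measured in $L^1$ unless written $o_P$, which refers to convergence in probability.

### C.1 Standard Tools

Let a random set $A$ contain each element $j$ independently with probability $p_j$. The Efron–Stein inequality [10] states that
$$\operatorname{Var}F(A)\le\sum_jp_j(1-p_j)\,\mathbb E\big(F(A\cup j)-F(A\setminus j)\big)^2 .$$

**Lemma 2.** *Let $X$ be discrete and let $Y$ be any observation.*

*(i) If $Y$ determines a list of at most $n$ values, then $\mathbb E[-\log P(X|Y);\,X\in\text{list}]\le\log n+2$.*

*(ii) If $X$ takes at most $Q$ values, then $\mathbb E[(\log P(X|Y))^4]\le C$.*

*(iii) Call $D=\log\big(P(X|Y)/P'(X|Y)\big)$ a log-likelihood ratio (LLR), where $P'$ is any conditional distribution. Then $\mathbb E|D|\le\mathbb ED+2\sqrt{\mathbb ED}$. Any $n$ LLRs satisfy $\mathbb E\max_lD_l^-\le\log n+2$.*

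*Proof.* We have $P\big(X\in\text{list},\,P(X|Y)<Q^{-t}/n\big)\le Q^{-t}\le2^{-t}$. This gives (i) and (ii).

Next, $\mathbb EQ^{-D}\le1$, so $P(D<-t)\le Q^{-t}$. A union bound gives the last claim. In natural units, $\mathbb ED^-$ is at most the total variation distance between the two joint laws. Pinsker's inequality bounds this by $\sqrt{\mathbb ED/2}$. Changing units and using $|D|=D+2D^-$ completes (iii). ∎

### C.2 Reductions

**Payloads.** Shrink the payload sets so that $m_i:=\log M_i=T\gamma_i^T+O(1)$. In Case II, let the seed choose the subsets uniformly, which preserves the average errors. We will fix the payloads of clients outside $\operatorname{supp}\lambda$ and discard those clients. We also discard InPs with $u_k=0$, which no remaining client hears. Let $\epsilon_i(w)$ be the error probability of client $i$ at payload vector $w$.

In Case I, fix the discarded payloads arbitrarily, and let $\mathcal W$ contain all remaining payload vectors.

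In Case II, use the weights $\omega_i$ for part (b), and take $\omega_i=1$ for part (a). Put $\Omega=\sum_i\omega_i\epsilon_i$. Fix the seed and the discarded payloads so that the average weighted error is at most $\Omega$. Let
$$\mathcal W=\Big\{w:\sum_i\omega_i\epsilon_i(w)\le\Omega+1/T\Big\}.\tag{4}$$
For large $T$, Markov's inequality gives $|\mathcal W|\ge T^{-2}\prod_iM_i$. The hypotheses give $\sum_i\epsilon_i(w)\le1/2$ on $\mathcal W$.

From now on $W$ is uniform on $\mathcal W$. For any client set $S$, the variable $-\log P(W_S)$ is at least $m(S)-2\log T$ and has mean at most $m(S)$. Thus it equals $m(S)+O(\log T)$.

**Classes.** Group the clients by weight into classes $\mathcal G_1,\dots,\mathcal G_J$, with weights $\lambda_1>\dots>\lambda_J>0$. In a generic network the classes are singletons. For $K=1$, a class consists of the clients of one quality. Write $r_{kc}$ for the qualities of class $c$, and put
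$$S_c=\mathcal G_1\cup\dots\cup\mathcal G_c,\qquad S_0=\emptyset,\qquad \bar m_c=m(\mathcal G_c).$$
Given the same received packets, all members of a class decode with probability at least $1/2$, for each $w\in\mathcal W$.

**Improved links.** We pass to a degraded channel, as is usual for first-order converses [2]. Put $p_{kc}=r_{kc}$ on tight links. Otherwise put $p_{kc}=\max_{c'\le c}r_{kc'}+c\kappa_0$, for a small constant $\kappa_0>0$. For $c'<c$ we have $r_{kc'}\le u_k/\lambda_{c'}<u_k/\lambda_c$. Therefore
$$0=:p_{k0}<p_{k1}<\dots<p_{kJ}<1,\qquad\lambda_cp_{kc}\le u_k,$$
with equality exactly on tight links. Write $p^c=(p_{kc})_k$. Class $c$ can simulate its true channel from these links by discarding packets at random.

### C.3 The First-Order Bound

Index the packets by positions $j$, and let $X_j$ be the packet at $j$. Write $j\in k$ if it belongs to InP $k$, and then put $p_{jc}=p_{kc}$. The notation $A\sim p$ means that $A$ contains each $j\in k$ independently with probability $p_k$. All random position sets are independent of $W$. Define
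$$g_S(A)=-\log P(X_A\mid W_S),\qquad d_{S,j}(A)=-\log P(X_j\mid X_{A\setminus j},W_S).$$
These are functions of $(W,A)$, and $g_S(A\cup j)-g_S(A\setminus j)=d_{S,j}(A)$. By Lemma 2(ii), the $d$'s have bounded fourth moments. Abbreviate $g_c=g_{S_c}$ and $d_{cj}=d_{S_c,j}$. Note that $g_J=0$.

For $S\subset S'$, Bayes' rule gives
$$0\le-\log P(W_{S'}\mid W_S,A,X_A)=m(S'\setminus S)-g_S(A)+g_{S'}(A)+O(\log T),\tag{5}$$
where the error depends only on $W$.

Let $U_c$ be the quantity in (5) for $S=S_{c-1}$, $S'=S_c$ and $A\sim p^c$. Efron–Stein gives $\mathbb E\operatorname{Var}(U_c|W)=O(T)$. Lemma 2(i) gives $\mathbb E[U_c;\text{class }c\text{ decodes}]\le2$. Since decoding has conditional probability at least $1/2$,
$$\tfrac12\mathbb EU_c\le2+\mathbb E\big|U_c-\mathbb E[U_c|W]\big|=O(\sqrt T).\tag{6}$$

For $A\sim p$, define
$$H_c(p)=\mathbb Eg_c(A),\qquad s_{kc}(p)=\frac1T\frac{\partial H_c}{\partial p_k}=\frac1T\sum_{j\in k}\mathbb Ed_{cj}(A).$$
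These slopes are extrinsic entropies, as in [11]. They lie in $[0,1]$. They are nonincreasing in $p$ and in $c$, because conditioning reduces entropy. Put $s_{kc}=s_{kc}(p^c)$ and $s_c=(s_{kc})_k$. By monotonicity, the following quantities are nonnegative:
$$
\begin{aligned}
y_{kc}&=s_{k,c-1}-s_{kc},\\
\alpha_c&=H_c(p^c)-Ts_c\cdot p^c,\\
\beta_c&=H_{c-1}(p^{c-1})+Ts_{c-1}\cdot(p^c-p^{c-1})-H_{c-1}(p^c).
\end{aligned}
$$
Let $I_c=H_{c-1}(p^c)-H_c(p^c)$. Then $I_c+\beta_c=T\sum_kp_{kc}y_{kc}+\alpha_{c-1}-\alpha_c$. Also $\alpha_0=\alpha_J=0$ and $\sum_cy_{kc}=s_{k0}$. Summing over $c$ gives
$$Th-\sum_c\lambda_c(I_c+\beta_c)=T\sum_ku_k(1-s_{k0})+T\sum_{k,c}(u_k-\lambda_cp_{kc})y_{kc}+\sum_{c=1}^{J-1}(\lambda_c-\lambda_{c+1})\alpha_c.\tag{7}$$
Every term on the right is nonnegative. By (5) and (6), $I_c\ge \bar m_c-O(\sqrt T)$. Hence $\lambda\cdot\gamma^T\le h+O(T^{-1/2})$. As the facet was arbitrary, this proves Proposition 1(a).

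For part (b), pass to a subsequence on which $\sqrt T(h-\lambda\cdot\gamma^T)$ tends to its lower limit $b^*$. We may assume that $b^*$ is finite. Then (7) gives
$$\alpha_c,\beta_c=O(\sqrt T),\qquad 1-s_{k0}=O(T^{-1/2}),\qquad y_{kc}=O(T^{-1/2})\ \text{ off the tight links}.\tag{8}$$

### C.4 Packets Carry Nearly Fixed Amounts of Information

For $0\le v<J$, let $B\sim p^{v+1}/4$ and define $a_{vj}=\mathbb E[d_{vj}(B)\mid W]$. Put $a_{Jj}=0$. These weights depend only on $W$ and have bounded fourth moments. Conditioning on a random set to remove dependence is in the spirit of [12].

**Lemma 3.** *Let $v<J$ and $0<\kappa\le1/2$, and suppose $\kappa p^{v+1}\le p\le(1-\kappa)p^{v+1}$. Then $|s_{kv}(p)-s_{kv}|\le C/(\kappa\sqrt T)$. Moreover, for $A\sim p$,*
$$\frac1T\sum_j\mathbb E|d_{vj}(A)-a_{vj}|\le\frac C{(\kappa\sqrt T)^{1/2}},\qquad\frac1T\sum_j\mathbb E(d_{vj}(A)-a_{vj})^2\le\frac C{(\kappa\sqrt T)^{1/3}}.$$

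*Proof.* Put $p'=p^{v+1}-\kappa(p^{v+1}-p^v)$, so that $\kappa p^v\le p\le p'$. Write $\alpha_v$ and $\beta_{v+1}$ as integrals of slopes along segments. Monotonicity gives
$$\alpha_v\ge T\kappa\,p^v\cdot\big(s_v(\kappa p^v)-s_v\big),\qquad\beta_{v+1}\ge T\kappa\,(p^{v+1}-p^v)\cdot\big(s_v-s_v(p')\big).$$
All terms in these inner products are nonnegative, so (8) gives the slope bound. For $v=0$, the upper bound $s_{k0}(p)\le s_{k0}$ is immediate.

Take $B$ independent of $A$. Let $A_0\sim p/4$ be a thinning of $A$, and consider the chain
$$A\supset A_0\subset A_0\cup B\supset B.$$
All four densities satisfy the hypothesis with $\kappa/4$. For nested sets $A_1\subset A_2$ in the chain, $d_{vj}(A_1)-d_{vj}(A_2)$ is an LLR. Its mean, averaged over $j$, is at most $\min\{1,C/(\kappa\sqrt T)\}$. Lemma 2(iii) and the triangle inequality give the first estimate with $d_{vj}(B)$ in place of $a_{vj}$. Averaging over $B$ gives it for $a_{vj}$.

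The second estimate follows from $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, applied with $j$ uniform. ∎

### C.5 Linearization

Give the positions independent uniform stamps $\tau_j\in[0,1]$, and let $A_c(\theta)=\{j:\tau_j\le\theta p_{jc}\}$. Put $\theta_\pm=1\pm T^{-1/3}$, and define
$$\Delta_{cj}=a_{c-1,j}-a_{cj},\qquad\hat x_{kc}=\frac1T\sum_{j\in k}\Delta_{cj}.$$
Let $F_v(\theta)=g_v(A_c(\theta))-\sum_{j\in A_c(\theta)}a_{vj}$. When position $j$ enters, $F_v$ jumps by $d_{vj}-a_{vj}$. Its entry time has density at most one and is independent of the other stamps. Hence
$$\mathbb E\sup_{\theta_1\le\theta\le\theta_2}|F_v(\theta)-F_v(\theta_1)|\le\int_{\theta_1}^{\theta_2}\sum_j\mathbb E|d_{vj}(A_c(\theta))-a_{vj}|\,d\theta.\tag{9}$$
The singularity $\kappa^{-1/2}$ in Lemma 3 is integrable, so
$$F_{c-1}(1)=O(T^{3/4}),\qquad\sup_{\theta\le\theta_+}|F_c(\theta)|=O(T^{3/4}).\tag{10}$$

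**Lemma 4.** *We have $\hat x_{kc}\to\sum_{i\in\mathcal G_c}x_{ki}$ in probability.*

*Proof.* By (5), (6) and (10), $\sum_{j\in A_c(1)}\Delta_{cj}=\bar m_c+o(T)$. The conditional variance of this sum given $W$ has mean $O(T)$. Thus $\sum_kp_{kc}\hat x_{kc}\to\gamma(\mathcal G_c)$.

Let $(k,c)$ not be tight, and take $A\sim p^c/2$. The LLRs $d_{c-1,j}(A)-d_{cj}(A)$, for $j\in k$, have average mean $y_{kc}+O(T^{-1/2})=o(1)$. Lemmas 2(iii) and 3 give $\hat x_{kc}\to0$.

Similarly, for $A\sim p^1/2$, the variable $1-d_{0j}(A)$ is an LLR against the uniform distribution. Its average mean is $o(1)$ by (8) and Lemma 3. Hence $\sum_c\hat x_{kc}=T^{-1}\sum_{j\in k}a_{0j}\to1$.

So $\hat x$ asymptotically solves (2), with classes in place of clients. That system has a unique solution on the tight tree. ∎

For $v\in\{c-1,c\}$, define
$$\mu_{c,v}=\mathbb E[g_v(A_c(\theta_-))\mid W]+T^{-1/3}\sum_jp_{jc}a_{vj},\qquad\Lambda_{c,v}(A)=\mu_{c,v}+\sum_j(1_{j\in A}-p_{jc})a_{vj}.$$
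Put $b_c(W)=(\mu_{c,c-1}-\mu_{c,c}-\bar m_c)/\sqrt T$.

**Lemma 5.** *There is $R\ge0$ with $\mathbb ER=o(\sqrt T)$ such that, simultaneously for all $A=A_c(\theta)$ with $\theta\in[\theta_-,\theta_+]$,*
$$g_{c-1}(A)\le\Lambda_{c,c-1}(A)+R,\qquad|g_c(A)-\Lambda_{c,c}(A)|\le R.$$
*Moreover, $\sum_c\lambda_c\mathbb Eb_c(W)\le b^*+o(1)$.*

*Proof.* Let $A'=A_c(\theta_-)$. Given $W$, the difference $g_v(A')-\Lambda_{c,v}(A')$ has mean zero. By Efron–Stein and Lemma 3 with $\kappa=T^{-1/3}$, its second moment is $O(T^{17/18})$. So both claims hold at $\theta_-$.

For $v=c$, apply (9) on $[\theta_-,\theta_+]$ and Lemma 3 with constant $\kappa$. The further error is $O(T^{-1/3}T^{3/4})=O(T^{5/12})$.

For $v=c-1$, condition on the stamps. For each of the at most $KT+1$ sets $A$ in question,
$$\sum_{j\in A\setminus A'}d_{vj}(A_c(1/2))-\big(g_v(A)-g_v(A')\big)$$
is an LLR. Its reference law is the product of the marginals given $W_{S_v}$ and the packets in $A_c(1/2)\subset A'$. By Lemma 2(iii), the largest negative part is $O(\log T+1)$. The variable $d_{vj}(A_c(1/2))$ does not depend on $\tau_j$. Replacing it by $a_{vj}$ therefore costs $O(T^{-1/3}T^{3/4})$, uniformly in $\theta$. This proves the two inequalities.

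For the last claim, note that $\theta_-p^c\ge p^{c-1}$ for large $T$. Monotonicity of the slopes gives $H_{c-1}(\theta_-p^c)\le\alpha_{c-1}+\theta_-Ts_{c-1}\cdot p^c$. With the slope bound of Lemma 3, we get
$$\mathbb E\mu_{c,c-1}\le\alpha_{c-1}+Ts_{c-1}\cdot p^c+O(T^{1/6})=H_{c-1}(p^c)+\beta_c+O(T^{1/6}).$$
The two-sided estimate at $\theta=1$ gives $\mathbb E\mu_{c,c}=H_c(p^c)+o(\sqrt T)$. Subtract these, and use $\sum_c\lambda_c(I_c+\beta_c)\le Th$ from (7). ∎

### C.6 Selecting One Payload Vector

Define
$$\xi_c=T^{-1/2}\sum_j(1_{j\in A_c(1)}-p_{jc})\Delta_{cj},\qquad V_c(W)=\operatorname{Var}(\xi_c\mid W).$$
By (5), Lemma 2(i) and Lemma 5, there is $R'\ge0$ with $\mathbb ER'\to0$ such that
$$b_c(W)+\xi_c+R'\ge0\quad\text{whenever class $c$ decodes from }A_c(1).\tag{11}$$
Decoding has conditional probability at least $1/2$, so
$$b_c(W)^-\le2\sqrt{V_c(W)}+2\,\mathbb E[R'\mid W].\tag{12}$$

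**Lemma 6.** *Fix $\eta>0$ and finitely many random sequences that tend to zero in probability. There are $w_T\in\mathcal W$ such that these sequences still tend to zero in probability given $W=w_T$, and*
$$\sum_{c,j}\Delta_{cj}(w_T)^4=O(T),\qquad\limsup\sum_c\lambda_cb_c(w_T)\le b^*+\eta.$$

*Proof.* Fix $\eta'>0$. By Markov's inequality, the convergence and moment requirements hold uniformly outside a set $\mathcal B_T$ of payload vectors with probability at most $\eta'+o(1)$. Since $\mathbb EV_c=O(1)$, inequality (12) gives $\mathbb E[b_c^-;\mathcal B_T]\le C\sqrt{\eta'}+o(1)$. By Lemma 5,
$$\mathbb E\Big[\sum_c\lambda_cb_c;\ W\notin\mathcal B_T\Big]\le b^*+C\sqrt{\eta'}+o(1).$$
Take $\eta'$ small, and choose $w_T\notin\mathcal B_T$ to minimize the sum. ∎

## D Proof of Proposition 1(b)

### D.1 Generic Networks

Here classes are clients. Apply Lemma 6 to $R'$ and $\hat x-x$, and condition on $W=w_T$. The variances $V_i(w_T)$ are bounded. The numbers $b_i(w_T)$ are bounded below by (12), and hence also above. Pass to a subsequence on which $V_i(w_T)$, $b_i(w_T)$ and $\epsilon_i(w_T)$ converge to $V_i$, $b_i$ and $\epsilon_i'\le1/2$.

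The fourth-moment bound and the central limit theorem give $\xi_i\Rightarrow N(0,V_i)$. By Cauchy–Schwarz within each InP,
$$V_i(w_T)=\frac1T\sum_jp_{ji}(1-p_{ji})\Delta_{ij}^2\ge\sum_kp_{ki}(1-p_{ki})\hat x_{ki}^2 .$$
The limit $x_i$ is supported on tight links, where $p_{ki}=r_{ki}$. Thus $V_i\ge\|x_i\|_i^2$.

By (11), $P(b_i+N(0,V_i)\ge0)\ge1-\epsilon_i'$. Hence $b_i\ge0$. If $\|x_i\|_i>0$, then $z_i':=\Phi^{-1}(1-\epsilon_i')$ is finite and nonnegative, and $b_i\ge z_i'\|x_i\|_i$. Therefore
$$b^*+\eta\ge\sum_{i:\rho_i>0}\rho_iz_i'.$$

In Case I, $z_i'\ge z_i$. In Case II, all $\rho_i$ are positive by (3). Convexity of $z\mapsto\Phi(-z)$ on $[0,\infty)$ gives
$$\epsilon_i'\ge\epsilon_i-\varphi(z_i)(z_i'-z_i).$$
Multiply by $\omega_i$, sum over $i$, and use (4). This yields $\sum_i\rho_iz_i'\ge\sum_i\rho_iz_i$. In both cases, letting $\eta\to0$ completes the proof. ∎

### D.2 One InP with Ties

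We are in Case II with $K=1$, and we drop the index $k$. Here $p^c=r_c$, $x_i=\gamma_i/r_i$ and $\rho_i=\lambda_i\sigma_ix_i$. Write $\bar S$ for the complement of a client set $S$. Let $A[n]$ consist of the $n$ positions with the smallest stamps. Fix $\eta>0$ and put $\ell=\lceil\eta\sqrt T\rceil$.

The functions $g_S$ need not be close to linear when $S$ splits a class. We use concavity along the arrival order instead.

**Lemma 7.** *Let $S$ be any client set. Let $n=\Theta(T)$ be a multiple of $\ell$ with $n+\ell\le T$. Then*
$$\mathbb E\Big(g_S(A[n+\ell])-g_S(A[n])-\frac\ell n\,g_S(A[n])\Big)^+=O(T^{1/4}).$$

*Proof.* Cut the arrival order into batches $P_1,P_2,\dots$ of size $\ell$. Let $D_l$ be the increment of $g_S$ over $P_l$, and write $*$ for the index $n/\ell+1$. For $l\le n/\ell$, put $\Sigma_l(P)=\sum_{j\in P}d_{S,j}(A[(l-1)\ell])$. Then
$$D_*-D_l=\big(D_*-\Sigma_l(P_*)\big)+\big(\Sigma_l(P_*)-\Sigma_l(P_l)\big)+\big(\Sigma_l(P_l)-D_l\big).$$

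The first term is minus an LLR, so its positive part has mean at most 2.

Given $W$ and $A[(l-1)\ell]$, both $P_*$ and $P_l$ are uniform $\ell$-subsets of the remaining positions. The two sums have the same conditional mean and expected conditional variance $O(\ell)$. The second term is therefore $O(\sqrt\ell)$.

Let $s(t)\in[0,1]$ be the mean entropy of packet $t+1$ in the order, given $W_S$ and the first $t$ packets. It is nonincreasing in $t$. The third term is an LLR with mean at most $\ell\big(s((l-1)\ell)-s(l\ell)\big)$. The mean of its positive part exceeds this by at most 2.

Average over $l$. The differences of $s$ telescope and contribute at most $\ell^2/n=O(1)$. ∎

Let $n_i$ be the least $n$ for which decoder $i$ is correct on $A[n]$, with $n_i=\infty$ if there is none. Put
$$t_i=\frac{n_i-r_iT}{\sigma_i\sqrt T}.$$
The client's received set has the law of $A[\nu]$, where $\nu\sim\mathrm{Bin}(T,r_i)$ is independent of the stamps. It fails when $\nu<n_i$. By Berry–Esseen,
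$$\epsilon_i(w)\ge\mathbb E[\Phi(t_i)\mid W=w]-O(T^{-1/2}).\tag{13}$$

Choose $t_0>0$ with $\epsilon_i+\varphi(z_i)(z_i-t_0)\le0$ for all $i$, and put $\bar t_i=\max\{t_i,-t_0\}$. Define
$$\xi_c^\perp=T^{-1/2}\sum_j(1_{\tau_j\le r_c}-r_c)(\Delta_{cj}-\hat x_c),\qquad\xi=\sum_c\lambda_c\xi_c^\perp.$$

**Lemma 8.** *On the event that all $t_i\le0$,*
$$\sum_c\lambda_cb_c(W)+\xi+\sum_i\rho_i\bar t_i\ge-\eta\sum_i\lambda_ix_i-o_P(1).$$

*Proof.* Fix a class $c$. For each member, round $r_cT+\bar t_i\sigma_c\sqrt T$ up to a multiple $\bar n_i$ of $\ell$. Then $\bar n_i\ge n_i$. On the stated event, the $\bar n_i$ lie in a deterministic grid of boundedly many values $n=r_cT+O(\sqrt T)$. The following three estimates hold for each grid value and each client set, and hence for all of them simultaneously.

*Endpoints.* With probability tending to one, $A[n]=A_c(\theta)$ for some $\theta\in[\theta_-,\theta_+]$, so Lemma 5 applies. By Lemma 4, $\hat a_v:=T^{-1}\sum_ja_{vj}\to x(\bar S_v)$. Also
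$$\Lambda_{c,v}(A[n])=\mu_{c,v}+(n-r_cT)\hat a_v+\sum_{j\in A[n]}(a_{vj}-\hat a_v).$$
Given $|A_c(1)|$, the sets $A[n]$ and $A_c(1)$ are nested and differ by a uniform set of expected size $O(\sqrt T)$. Replacing $A[n]$ by $A_c(1)$ in the centered sum therefore costs $o_P(\sqrt T)$. For grid values $n,n'$ we obtain
$$g_{c-1}(A[n])-g_c(A[n'])\le \bar m_c+\sqrt T(b_c+\xi_c^\perp)+(n-r_cT)x(\bar S_{c-1})-(n'-r_cT)x(\bar S_c)+o_P(\sqrt T).\tag{14}$$

*Increments.* Let $S_{c-1}\subset S\subset S_c$. By (5), (10) and Lemma 4,
$$g_S(A[n])\le g_c(A[n])+m(S_c\setminus S)+O(\log T)=n\,x(\bar S)+o_P(T).$$
Lemma 7 then gives, for grid values $n\le n'$,
$$g_S(A[n'])-g_S(A[n])\le(n'-n)\,x(\bar S)+o_P(\sqrt T).\tag{15}$$

*Decoding.* If $n_i\le n$, then $W_i$ is among the outputs of decoder $i$ on $A[0],\dots,A[n]$. This list has at most $T+1$ entries, and it is determined by the stamps and $X_{A[n]}$. By Lemma 2(i) and (5), for $i\notin S$ and on this event,
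$$m_i\le g_S(A[n])-g_{S\cup i}(A[n])+o_P(\sqrt T).\tag{16}$$

Now order the class by increasing $\bar n_i$. Apply (16) to each member at $n=\bar n_i$, where $S$ consists of $S_{c-1}$ and the preceding members. Sum these inequalities. Bound the first and last terms by (14), and each intermediate pair by (15). The coefficients telescope, leaving
$$0\le\sqrt T(b_c+\xi_c^\perp)+\sum_{i\in\mathcal G_c}x_i(\bar n_i-r_cT)+o_P(\sqrt T).$$
Multiply by $\lambda_c/\sqrt T$, sum over $c$, and use $\bar n_i-r_cT\le\bar t_i\sigma_c\sqrt T+\ell$. ∎

Apply Lemma 6 to the error term of Lemma 8, and condition on $W=w_T$. Then $\xi$ is a sum over $j$ of independent centered variables. Its variance is bounded, and the fourth moments of its terms sum to $O(1/T)$. Along a subsequence it converges in law to a centered normal variable $Z$, possibly zero.

Let $\Psi=\sum_i\omega_i\Phi(t_i)$. By (4) and (13), $\mathbb E\Psi\le\Omega+o(1)$. Suppose that
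$$D:=\sum_i\rho_iz_i-b^*-\eta-\eta\sum_i\lambda_ix_i>0.$$
If $t_i\le0$, convexity and the choice of $t_0$ give $\Phi(t_i)\ge\epsilon_i+\varphi(z_i)(\bar t_i+z_i)$. So if all $t_i\le0$, Lemma 8 yields
$$\Psi\ge\Omega+D-\xi-o_P(1).$$
If some $t_i>0$, then $\Psi\ge\frac12\min_i\omega_i$.

Put $\Omega'=\min\{\Omega+D,\ \frac14\min_i\omega_i\}$. By (3), $\Omega'>\Omega$. In both cases,
$$\Psi\ge\min\{2\Omega',\ (\Omega'-\xi-o_P(1))^+\}.$$
Since $Z$ is symmetric, the expectation of the right side tends to $\Omega'$. This contradicts $\mathbb E\Psi\le\Omega+o(1)$. Hence $D\le0$, and letting $\eta\to0$ proves Proposition 1(b). ∎

## E Proof of Theorem 4

The code places a short hash of one payload in the other client's stream. Related constructions provide local and global decoding in storage [13].

Both clients have the same norm $\|\cdot\|$. Let $\bar\gamma=(r^{(1)}+r^{(2)})/2$. Let $x$ minimize $z_1\|x_1\|+z_2\|x_2\|$ over allocations for $(\bar\gamma,\bar\gamma)$, and call the minimum $b_0$. By (1) and compactness, any $\tilde\gamma^T\in\widetilde{\mathcal R}_T(q)$ tending to $(\bar\gamma,\bar\gamma)$ satisfies
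$$\tilde\gamma_1^T+\tilde\gamma_2^T\le2\bar\gamma-(b_0-o(1))/\sqrt T.\tag{17}$$

The vectors $x_1$ and $x_2$ are linearly independent. Otherwise both would equal $\frac12\mathbf 1$. At that point, move $x_1$ in direction $(r^{(2)},-r^{(1)})$ and $x_2$ in the opposite direction. The derivative of the objective is
$$(z_1-z_2)\,r^{(1)}r^{(2)}\big(r^{(2)}-r^{(1)}\big)/\|\mathbf 1\|\ne0,$$
which contradicts minimality.

Form two streams with shares $x_1,x_2$ as in Appendix A. Let $Y_i$ be the amount of stream $i$, in packets, that a given client receives. Since $L_T\to\infty$, the pair
$$\Big((Y_i-T\bar\gamma)/\sqrt T+z_i\|x_i\|\Big)_{i=1,2}$$
converges to a Gaussian vector $(\zeta_1,\zeta_2)$. It has correlation $\varrho\in[0,1)$, and $P(\zeta_i>0)=q_i$. Define
$$\pi_1=P(\zeta_2>0\mid\zeta_1=0)=\Phi\Big(\frac{z_2-\varrho z_1}{\sqrt{1-\varrho^2}}\Big),\qquad\pi_2=P(\zeta_1>0\mid\zeta_2=0)=\Phi\Big(\frac{z_1-\varrho z_2}{\sqrt{1-\varrho^2}}\Big).$$
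The two arguments of $\Phi$ have positive sum, so $\pi_1+\pi_2>1$. Choose $v_1<\pi_1$ and $v_2<\pi_2-1$ with $v_1+v_2>0$.

For a small constant $a>0$, use payloads of $T\bar\gamma-\sqrt T(z_i\|x_i\|-av_i)$ packets, rounded to whole bits. The hash consists of $a\sqrt T$ packets of random linear combinations of $W_1$. Stream 1 carries random linear combinations of $W_1$. Stream 2 carries random linear combinations of $W_2$ and the hash.

A client can decode its own stream directly, or decode the other stream first. In the limit:

- Client 1 succeeds if $\zeta_1>av_1$. It also succeeds if $\zeta_2>a(v_2+1)$ and $\zeta_1>a(v_1-1)$, because the decoded hash supplies extra equations.
- Client 2 succeeds if $\zeta_2>a(v_2+1)$. It also succeeds if $\zeta_1>av_1$ and $\zeta_2>av_2$, because it can then compute and remove the hash.

The rank bound of Appendix A lets us fix matrices for which rank failures on these events have vanishing probability. Success does not depend on the payloads.

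Let $f_i>0$ be the density of $\zeta_i$ at zero. The limiting success probabilities are at least
$$q_1+af_1(\pi_1-v_1)+O(a^2)\qquad\text{and}\qquad q_2+af_2(\pi_2-1-v_2)+O(a^2).$$
Both exceed their targets when $a$ is small. The sum rate is
$$2\bar\gamma-\frac{b_0-a(v_1+v_2)}{\sqrt T}+O(1/T).$$
Comparison with (17) proves the theorem with $c=a(v_1+v_2)/4$. ∎
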